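\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sn}[1]{[\![#1]\!]}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\numberwithin{equation}{section}

\begin{document}
\title{Maximum principles for singular stochastic Volterra equations with arbitrary inside information in the drift control}
\author{Claude}
\date{Autonomous unpublished manuscript}
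\maketitle

\paragraph{MSC(2020):} 60H20, 93E20, 49K45, 60G17

\paragraph{Keywords:} Stochastic Volterra equation; inside information; anticipating control; singular kernel; chaining; stochastic maximum principle.

\begin{abstract}
We prove maximum principles for stochastic Volterra equations with jumps in which the drift is controlled by an insider with an arbitrary information flow. Neither a Donsker delta functional nor a semimartingale property is assumed. A second, non-anticipating control with a bounded convex range may act on the noise. The drift and Brownian kernels may behave like $(t-s)^{a-1}$ and $(t-s)^{H-1/2}$, for any $a>1/2$ and $H>0$, and the jump kernel is smooth. The coefficients have bounded derivatives up to order three, and either they are bounded or the noise coefficients are affine. The necessary principle holds in both cases. The sufficient principle holds in the affine case under concavity. For $a\le 1/2$ the state need not depend continuously on the control, and the value can be infinite.
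\end{abstract}

\section{Introduction}

We study the control of an $\R^d$-valued process that follows the stochastic Volterra integral equation
\begin{align}\label{state}
X(t)=\xi(t)&+\int_0^tK_0(t,s)b(s,X(s),u(s),w(s))ds+\int_0^tK_1(t,s)\sigma(s,X(s),w(s))dB(s)\nonumber\\
&+\int_0^t\int_\R K_2(t,s)\gamma(s,X(s-),w(s),\zeta)\tilde N(ds,d\zeta),\qquad 0\le t\le T.
\end{align}
The Brownian motion $B$ and the Poisson random measure $N$, with compensator $dt\,\nu(d\zeta)$, are taken relative to a filtration $\mathbb F=\{\cF_t\}$ on $(\Omega,\cF,P)$. All filtrations satisfy the usual conditions. The coefficients take values in a separable Hilbert space $E$, and the kernels are deterministic linear maps $E\to\R^d$. Coefficients that depend smoothly on $t$ as well are included by letting $E$ be a space of functions of $t$.

An admissible control is a pair $c=(u,w)$ of the following kind. We write $c\in\mathcal A$.
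\begin{itemize}
\item The \emph{insider control} $u$ takes values in a separable metric space $\mathbb U$. It is predictable for a given filtration $\mathbb K=\{\mathcal K_t\}$, and \emph{no relation between $\mathbb K$ and $\mathbb F$ is assumed}. Examples are $\mathcal K_t=\cF_t\vee\sigma(Z)$ for any random element $Z$, a look-ahead $\mathcal K_t=\cF_{(t+\delta)\wedge T}$, and any subfiltration of these.
\item The control $w$, which may be absent, takes values in a bounded convex Borel set $\mathbb W\subset\R^{d'}$. It is predictable for a given subfiltration $\mathbb G=\{\mathcal G_t\}$ of $\mathbb F$.
\end{itemize}
In general $B$ is not a semimartingale for the insider. Equation \eqref{state} is therefore interpreted by substitution (Definition \ref{def}).

We make the following assumptions, in which $A$ is a constant and $0\le\rho(\zeta)\le1$ satisfies $\int\rho^2d\nu<\infty$.
\begin{itemize}
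\item[(A1)] The kernels are measurable on $0\le s<t\le T+2$, and $K_2$ is smooth up to the boundary. For some $a\in(\frac12,1]$ and $H\in(0,\frac12]$, all $k\ge0$ and $l\in\{0,1\}$,
\[
|\partial_t^lK_0(t,s)|\le A(t-s)^{a-1-l},\qquad |\partial_t^k\partial_s^lK_1(t,s)|\le C_k(t-s)^{H-\frac12-k-l},
\]
and these derivatives of $K_1$ are continuous. The function $\xi$ is deterministic and $a$-H\"older.
\item[(A2)] The random fields $b,\sigma,\gamma$ are $\mathbb F$-predictable and defined for all $(x,w)\in\R^{d+d'}$, and $b$ is continuous in $u$. The derivatives in $(x,w)$ of $b$ of orders $1,2$ and of $\sigma$ of orders $1,2,3$ are bounded by $A$. Those of $\gamma$ of orders $1,2,3$ are bounded by $A\rho(\zeta)$. Moreover, one of the following holds.

\emph{Bounded case:} $|b|+|\sigma|\le A$ and $|\gamma|\le A\rho$.

\emph{Affine case:} these bounds hold at $(x,w)=0$, and $\sigma,\gamma$ are affine in $(x,w)$.
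\item[(A3)] The measurable random fields $f(t,x,u,w)$ and $g(x)$ are $C^2$ in $(x,w)$, and $f$ is continuous in $u$. For $w\in\mathbb W$, they and these derivatives are bounded by $\Xi(1+|x|)^A$, where $\Xi\in L^{r_0}(P)$ for some $r_0>1$.
\end{itemize}
In particular, $K_0=K_1=(t-s)^{H-1/2}$ is allowed for every $H\in(0,\frac12]$. The performance functional is
\begin{equation}
J(c)=\E\Big[\int_0^Tf(t,X(t),c(t))dt+g(X(T))\Big].
\end{equation}

\begin{problem}\label{prob}
Maximize $J(c)$ over $c\in\mathcal A$.
\end{problem}

Draouil \cite[Theorems 4.1 and 5.1]{D}, building on \cite{AO,DO}, proved a sufficient and a necessary maximum principle for insider control of Volterra equations. There the information is $\mathcal G_t\vee\sigma(Z)$ for a real variable $Z$ with a Donsker delta functional, the kernels are $C^1$ up to the diagonal, and the control is perturbed linearly. Theorems \ref{suff} and \ref{nec} remove the hypothesis on the information for the control $u$, and they allow singular kernels. Theorem \ref{nec} also gives a global maximum condition on a possibly non-convex set $\mathbb U$. Proposition \ref{sharp} shows that the bound $a>\frac12$ is sharp and that $u$ cannot be admitted into $\sigma$.

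Our smoothness assumptions in the state, and on the kernels off the diagonal, are stronger than those of \cite{D}. Under them, Theorem \ref{nec} contains the necessary principle of \cite{D}; see Section \ref{donsker}. Our sufficient principle covers only the affine case.

The recent insider principle \cite{YS} also rests on a Donsker delta functional. The global principles for Volterra equations in \cite{WY,Ha} concern adapted controls. They allow a non-convex control in the diffusion, which we do not. Anticipating controls have been studied for \emph{differential} equations, by stochastic flows \cite{DB} and by rough paths: see \cite{DFG,HZ,FHTZ} for maximum principles and \cite{BB} for dynamic programming with a look-ahead. Pathwise theories of Volterra equations \cite{PT,HT,BFGMS,BK} use expansions whose order, and the smoothness they require, grow as $H\downarrow0$. We know of no earlier maximum principle for singular Volterra equations with state-dependent noise and arbitrary information.

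The main step is Theorem \ref{flow}. It constructs the state for all control paths at once, with a Lipschitz constant that has all moments. The proof uses no expansion of the noise, and three derivatives suffice for every $H$.

\section{Uniform estimates for families of Volterra equations}

The estimates of this section do not depend on the size of the family. We use Dudley's chaining, union bounds over short intervals in the spirit of Davie \cite{Da}, and a greedy partition like that of Cass, Litterer and Lyons \cite{CLL}.

Fix $\alpha\in(\frac12,a)$ and $\beta\in(0,\frac12)$ such that
\[
\alpha+\beta>1,\qquad \kappa:=\beta+H-\tfrac12>0 .
\]
Constants $C$ depend only on $\alpha,\beta,T,\int\rho^2d\nu$, the dimensions and the bounds in the hypotheses. We write $[\cdot]_{\beta,I}$ for the H\"older seminorm on $I$, $\|\cdot\|$ for the uniform norm, and $\|\cdot\|_\alpha=\|\cdot\|+[\cdot]_\alpha$. Let $\mathcal C$ be the closure of the smooth functions $[0,T]\to\R^d$ for $\|\cdot\|_\alpha$. It is separable.

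Put $(K_0h)(t)=\int_0^tK_0(t,s)h(s)ds$. By (A1), $|K_0(t',s)-K_0(t,s)|\le C(t'-t)^\alpha(t-s)^{a-\alpha-1}$ for $s<t<t'$. Hence
\begin{equation}\label{drift}
\|K_0h\|_{\alpha,[0,t]}\le C\sup_{r\le t}\int_0^r(r-s)^{a-\alpha-1}|h(s)|ds .
\end{equation}
The same holds for slightly larger $\alpha$. So $K_0:L^q(0,T;E)\to\mathcal C$ is bounded for a finite $q>1/(a-\alpha)$, which we fix.

Let $F$ and $G$ be predictable, with $|F|$ and $\sup_\zeta|G|/\rho$ locally bounded. Set
\[
\bM=(M,L)=\Big(\int_0^\cdot F\,dB,\ \int_0^\cdot\!\!\int_\R G\,d\tilde N\Big),\qquad
\sn{\bM}_I=[M]_{\beta,I}+\operatorname{osc}_IL,
\]
\[
\int\bK(t,y)d\bM(y)=\int K_1(t,y)dM(y)+\int K_2(t,y)dL(y),\qquad(\bK\bM)(t)=\int_{(0,t]}\bK(t,y)d\bM(y).
\]
On tuples of processes the kernels act entry by entry. For $s\le r\le t$, integration by parts gives the pathwise version
\[
\int_s^rK_1(t,y)dM(y)=K_1(t,s)(M(r)-M(s))+\int_s^r\partial_yK_1(t,y)(M(r)-M(y))dy,
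\]
and likewise for $K_2$ and $L$. Thus $\bK\bM$ is c\`adl\`ag, and since $\kappa>0$,
\begin{equation}\label{local}
\Big|\int_{(s,t]}\bK(t,y)d\bM(y)\Big|\le C\sn{\bM}_{[s,t]} .
\end{equation}
The same formula shows that the \emph{memory} $\Phi_s(r)=\int_{(0,s]}\bK(s+r,y)d\bM(y)$ is continuous on $[0,1]$, with
\begin{equation}\label{memory}
|\Phi_s(r)|\le C\sn{\bM}_{[0,s]},\qquad|\Phi_s^{(k)}(r)|\le C_k'\,r^{\kappa-k}\sn{\bM}_{[0,s]}\quad(k\ge1).
\end{equation}
Here we used $\int_0^\infty(r+y)^{H-3/2-k}y^\beta dy\le Cr^{\kappa-k}$.

\begin{lemma}\label{short}
For each $A$ there is a sequence $\varpi_n\to0$ in $[0,1]$ with the following property. Let $\Theta$ be finite and let $S\le T$ be a stopping time. Let $V^\theta=\varphi^\theta+\bK\bM^\theta$, $\theta\in\Theta$, be processes of a fixed dimension on $[0,T+1]$, with $\varphi^\theta$ adapted and
\[
\|\varphi^\theta\|_\alpha\le A,\qquad\sn{\bM^\theta}_{[0,T+1]}\le An .
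\]
Suppose that for $t>S$ and all $\theta,\theta'$,
\[
|F^\theta(t)|\le A,\qquad|F^\theta(t)-F^{\theta'}(t)|\le A|V^\theta(t-)-V^{\theta'}(t-)|,
\]
and that the $G^\theta$ satisfy the same bounds with $A\rho(\zeta)$ in place of $A$. Then
\[
P\Big(\max_\theta\sn{\bM^\theta}_{[S,(S+2T/n)\wedge T]}\ge1\,\Big|\,\cF_S\Big)\le\varpi_n .
\]
\end{lemma}

\dproof We may take $n$ large. Put $\tau=n^{-1/2}$, $\ell_k=\tau2^{-k}$ and $\varepsilon=\frac12(\frac12-\beta)$.

\emph{Step 1: random partitions.} Define the clock and the stopping times
\[
\Gamma(t)=t-S+\int_{(S,t]}\int_\R\rho^2(\zeta)N(dy,d\zeta),\qquad S_x=\inf\{t\ge S:\Gamma(t)\ge x\}.
\]
The intervals of level $k$ are the possibly empty intervals $I=[S_{i\ell_k},S_{(i+1)\ell_k})$, $0\le i<2^k$. Each is the union of two children of level $k+1$. Its length is at most $\ell_k$, and every point of $N$ in its interior has $\rho^2\le\ell_k$. For $I$ of level $k$ put
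\[
|\bM|_I=\max\big([M]_{\beta,I},\ \ell_k^{-\beta}\operatorname{osc}_IL\big).
\]
Let $I_0$ be the interval of level $0$.

\emph{Step 2: representatives.} Let $I$ have level $k$ and left endpoint $s$. Fix integers $j>6/\varepsilon$ and $j'>j/\kappa$. By \eqref{memory} and the chain rule, the functions
\begin{equation}\label{hist}
y\longmapsto\varphi^\theta(s)+\Phi^\theta_s(y^{j'})
\end{equation}
lie in the ball of $C^j([0,1])$ of radius $Cn\le C\ell_k^{-2}$. A ball of radius $R$ in $C^j([0,1])$ can be covered by $\exp(C(R/x)^{1/j})$ sets of uniform diameter $x\le R$ \cite{KT}. So our ball has a deterministic Borel partition into at most
\[
m_k=\lceil\exp(C\ell_k^{-3/j})\rceil
\]
cells of diameter at most $\ell_k^\alpha$.

Order $\Theta$. If $m_k<|\Theta|$, let $\pi_I\theta$ be the first index whose function \eqref{hist} lies in the same cell as that of $\theta$. Otherwise let $\pi_I\theta=\theta$. The map $\pi_I$ is $\cF_s$-measurable, and its range has at most $m_k$ elements. Set
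\[
e_k=\max_{I,\theta}|\bM^\theta-\bM^{\pi_I\theta}|_I,\qquad D_k=\max_{I,\theta}\sup_I|V^\theta-V^{\pi_I\theta}|,
\]
where $I$ runs over level $k$. These numbers are finite, and $e_k=0$ for large $k$. Splitting $\bK\bM$ at $s$ and using \eqref{local}, we get
\begin{equation}\label{Dk}
D_k\le C(\ell_k^\alpha+e_k).
\end{equation}

\emph{Step 3: a good event.} Let $I$ have level $k$ and left endpoint $s$, and write $\ell=\ell_k$. We claim that for fixed $\theta,\theta'$ and $x>0$,
\begin{equation}\label{tail}
P\Big(\sup_I|V^\theta-V^{\theta'}|\le x,\ |\bM^\theta-\bM^{\theta'}|_I>\ell^\varepsilon x\,\Big|\,\cF_s\Big)\le\exp(-\ell^{-\varepsilon/2}/C).
\end{equation}
Work conditionally on $\cF_s$ on $[s,s+\ell]$, and stop when $|V^\theta-V^{\theta'}|$ first exceeds $x$. The integrands of $\bM^\theta-\bM^{\theta'}$ are then bounded by $Ax$ and $Ax\rho$.

For a Hilbert-valued martingale and $p\ge2$, the $L^p$ norm of the supremum is at most $Cp$ times that of the square root of the quadratic variation \cite{Bu}. With Kolmogorov's criterion, this bounds the $L^p$ norm of the H\"older seminorm of the Brownian part by $Cpx\ell^{1/2-\beta}$, for all large $p$.

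No point with $\rho^2>\ell$ lies in the interior of $I$. The compensator of such points contributes at most $Ax\ell\int_{\rho^2>\ell}\rho\,d\nu\le Cx\ell^{1/2}$. The remaining jump martingale has quadratic variation at most $A^2x^2\Sigma$, where $\Sigma=\int_{(s,s+\ell]}\int_{\rho^2\le\ell}\rho^2dN$. Moreover
\[
\E[e^{\Sigma/\ell}|\cF_s]=\exp\Big(\ell\int_{\rho^2\le\ell}(e^{\rho^2/\ell}-1)d\nu\Big)\le\exp\Big(2\int\rho^2d\nu\Big).
\]
So its supremum has $L^p$ norm at most $Cp^{3/2}x\ell^{1/2}$. Altogether, the seminorm $|\cdot|_I$ of the stopped difference has $L^p$ norm at most $Cp^2x\ell^{2\varepsilon}$. Markov's inequality with $p=(eC)^{-1/2}\ell^{-\varepsilon/2}$ gives \eqref{tail}. The same argument gives the same bound, with $\ell=\tau$, for $P(|\bM^\theta|_{I_0}>\tau^\varepsilon|\cF_S)$.

Now let $I'$ be a child of $I$, with $I'$ of level $k$. The pairs $(\pi_{I'}\theta,\pi_I\theta)$ form a set of at most $m_k^2$ pairs, and this set is known at the left endpoint of $I'$. Since $|V^\theta|\le C\ell_k^{-2}$, it is enough to apply \eqref{tail} to $C\ell_k^{-3}$ multiples $x$ of $\ell_k^\alpha$. Hence, outside an event of conditional probability at most
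\begin{equation}\label{union}
C\sum_{k\ge0}\ell_k^{-4}m_k^2\exp(-\ell_k^{-\varepsilon/2}/C),
\end{equation}
we have for all $\theta$ and all such $I,I'$
\begin{equation}\label{good}
|\bM^{\pi_{I_0}\theta}|_{I_0}\le\tau^\varepsilon,\qquad
|\bM^{\pi_{I'}\theta}-\bM^{\pi_I\theta}|_{I'}\le\tau^\varepsilon(D_{k-1}+D_k+\ell_k^\alpha).
\end{equation}
Because $3/j<\varepsilon/2$, the sum \eqref{union} tends to $0$ with $\tau$.

\emph{Step 4: summing over the levels.} For $I$ of level $k$ with children $I',I''$,
\[
|\bM|_I\le2^{1-\beta}\max(|\bM|_{I'},|\bM|_{I''})+\ell_k^{-\beta}|\Delta L| .
\]
Here $\Delta L$ is the jump at the common endpoint, and it is omitted if a child is empty. For $\bM=\bM^\theta-\bM^{\pi_I\theta}$ we have $|\Delta L|\le AD_k\ell_k^{1/2}$. Thus \eqref{Dk} and \eqref{good} give
\[
e_k\le2^{1-\beta}e_{k+1}+C\tau^\varepsilon(e_k+e_{k+1}+\ell_k^\alpha).
\]
The finite number $e_*=\sup_ke_k\ell_k^{-\alpha}$ therefore satisfies
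\[
e_*\le2^{1-\alpha-\beta}e_*+C\tau^\varepsilon(e_*+1).
\]
Since $\alpha+\beta>1$, we get $e_*\le1$ for small $\tau$. Then $\sn{\bM^\theta}_{I_0}\le2(\tau^\alpha+\tau^\varepsilon)<1$ for every $\theta$.

Finally, $I_0$ contains $[S,S+2T/n]$ unless $\Gamma(S+2T/n)\ge\tau$. This event has conditional probability at most $C/(n\tau)=C\tau$.
\fproof

The next lemma will be applied to solutions and to their first and second differences.

\begin{lemma}\label{global}
Let $\Theta$ be countable. For each $\theta$, let $V^\theta=(V_0,V_1,V_2)$ satisfy $V_i=\varphi_i+\bK\bM_i$ on $[0,T]$, with
\[
F_0=\sigma_0(t,V_0),\qquad F_1=\sigma_1(t,V_0)V_1,\qquad F_2=\sigma_2(t,V_0)V_2+\sigma_3(t,V_0)[V_1,V_1].
\]
Here $V$ is evaluated at $t-$ and $\sigma_3(t,V_0)$ is bilinear. The fields $\sigma_i$ are predictable, independent of $\theta$, bounded by $A$ and $A$-Lipschitz in $V_0$. Let the $G_i$ have the same form, with constants $A\rho(\zeta)$. Suppose that the $\varphi_i$ are adapted, that $\varphi_1=\psi+K_0h_1$ and $\varphi_2=K_0h_2$, and that
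\[
\|\varphi_0\|_\alpha+\|\psi\|_\alpha\le A,\qquad|h_1|\le A|V_1|,\qquad|h_2|\le A(|V_2|+|V_1|^2).
\]
Then each moment of $\sup_\theta\|V^\theta\|$ is bounded by a constant that does not depend on the family.
\end{lemma}

\dproof By monotone convergence we may take $\Theta$ finite. Suppose that $\sn{\bM_i}_{[0,t]}\le2$ for $i=1,2$ and all $t<t_0$. By \eqref{drift}, \eqref{local} and Gronwall's inequality for the kernel $(t-s)^{a-1}$, there is a constant $C_*$ such that
\begin{equation}\label{apriori}
\sup_{t<t_0}(|V_1(t)|+|V_2(t)|)\le C_*,\qquad\|\varphi\|_{\alpha,[0,t_0]}\le C_*,\qquad|\Delta L(t_0)|\le C_* .
\end{equation}
Put $\mu=2+C_*$. The rescaled family $V^{(j)}=(V_0,\mu^{-j}V_1,\mu^{-2j}V_2)$ satisfies the same hypotheses. So \eqref{apriori} applies to it with the same $C_*$. Define stopping times by $T_0=0$ and
\[
T_{j+1}=\inf\Big\{t\ge T_j:\max_\theta\sn{\bM^{(j),\theta}}_{[T_j,t]}\ge1\Big\}\wedge T .
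\]
The seminorm is right-continuous in $t$, because $M$ is H\"older of an order larger than $\beta$. So the level $1$ is reached at $T_{j+1}$ if $T_{j+1}<T$.

We claim that
\begin{equation}\label{induct}
\sn{\bM_i^{(j)}}_{[0,T_j]}\le1\quad(i=1,2),\qquad\sn{\bM_0}_{[0,T_j]}\le j\mu .
\end{equation}
If this holds for $j$, then \eqref{apriori} applies to $V^{(j)}$ with $t_0=T_{j+1}$. Hence $\sn{\bM^{(j)}}_{[T_j,T_{j+1}]}\le1+C_*$. Subadditivity and one more rescaling give \eqref{induct} for $j+1$.

Let $j<n$, and stop $\varphi^{(j)}$ and $\bM^{(j)}$ at $T_{j+1}$. By \eqref{apriori} and \eqref{induct}, the resulting family satisfies the hypotheses of Lemma \ref{short} with $S=T_j$ and a constant independent of $j$ and $n$. Therefore
\[
P(T_{j+1}<T,\ T_{j+1}-T_j\le2T/n\,|\,\cF_{T_j})\le\varpi_n .
\]
If $T_n<T$, at least half of these $n$ events occur. Thus $P(T_n<T)\le2^n\varpi_n^{n/2}$, which decays faster than every exponential. On $\{T_n=T\}$, \eqref{induct} and Gronwall's inequality give $\sup_\theta\|V^\theta\|\le C\mu^{2n}$. The moment bounds follow.
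\fproof

\section{From the insider's equation to a parameterized family of It\^o equations}

In \cite{D} the state is obtained by solving an It\^o equation for each value $z$ and then putting $z=Z$. We make the same substitution, with the whole control path as the parameter.

Fix the process $w$ in $\sigma$ and $\gamma$, and write them as $\sigma(t,x)$ and $\gamma(t,x,\zeta)$. This section uses only that these fields are predictable and satisfy (A2) in $x$. Let $\mathcal U$ be the separable metric space of Borel paths $c:[0,T]\to\mathbb U\times\mathbb W$, with convergence in measure. The path $c$ enters the drift only. In the affine case let $\mathcal B=\mathcal C$. In the bounded case let $\mathcal B\subset\mathcal C$ be the open ball about $0$ of radius $2+\sup\{\|K_0h\|_\alpha:|h|\le2A\}$.

Call a random element $(c,\psi)$ of $\mathcal U\times\mathcal B$ \emph{non-anticipating} if $c$ is $\mathbb F$-predictable, $\psi$ is $\mathbb F$-adapted and $\psi(0)$ is deterministic. For such a pair, the It\^o equation
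\begin{equation}\label{param}
X=\xi+\psi+K_0b(\cdot,X,c)+\bK\bM,\qquad F=\sigma(t,X(t-)),\quad G=\gamma(t,X(t-),\zeta),
\end{equation}
has a unique c\`adl\`ag solution $X^{c,\psi}$. This follows from the usual Picard iteration in the norms $\sup_t\|\cdot\|_{L^p(P)}$, after stopping $\psi$.

\begin{theorem}\label{flow}
Assume (A1) and (A2). There is a random map $\cX$ from $\mathcal U\times\mathcal B$ to the c\`adl\`ag paths, continuous for the uniform norm, such that $\cX(c,\psi)=X^{c,\psi}$ a.s.\ for every non-anticipating pair. It is unique up to a null set.

There are also linear maps $\cY_c$ on $\mathcal C$ and a random variable $\Lambda\ge1$ such that, almost surely, for all $c,c'\in\mathcal U$ and $\psi,\psi'\in\mathcal B$,
\begin{align}
\|\cX(c,0)\|&\le\Lambda,\qquad\|\cY_c\|\le\Lambda,\label{bound}\\
\|\cX(c',\psi')-\cX(c,\psi)\|&\le\Lambda\big\|\psi'-\psi+K_0[b(\cdot,X',c')-b(\cdot,X',c)]\big\|_\alpha,\label{lip}\\
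\|\cX(c,\psi)-\cX(c,0)-\cY_c\psi\|&\le\Lambda\|\psi\|_\alpha^2,\label{taylor}
\end{align}
where $X'=\cX(c',\psi')$. All moments of $\Lambda$ are finite and bounded in terms of the constants in the assumptions.
\end{theorem}

\dproof We first restrict $c$ to a countable dense subset of $\mathcal U$, and $\psi$ to the points of $\mathcal B$ in a countable dense $\mathbb Q$-subspace of $\mathcal C$. We apply Lemma \ref{global} three times and take the largest of the resulting bounds.

\emph{Step 1: size.} In the bounded case take $V_0=X^{c,0}$. In the affine case take $V_1=(X^{c,0},e)$ with a constant unit vector $e$, which makes the noise coefficients linear. The other components are zero. This gives the first bound in \eqref{bound}.

\emph{Step 2: first differences.} Let $X=X^{c,\psi}$ and $X'=X^{c',\psi'}$, and let $\tilde\psi$ be the adapted process inside the norm on the right of \eqref{lip}. Then $X'-X$ solves a linear Volterra equation with free term $\tilde\psi$ and a bounded drift coefficient. Its Brownian coefficient is
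\[
\sigma_1(t,X,X')=\int_0^1\sigma_x(t,X+y(X'-X))dy,
\]
and its jump coefficient is formed in the same way. Take $V_0=(X,X')$ in the bounded case. In the affine case these two coefficients do not depend on $(X,X')$, and we take $V_0=0$.

For rational $r>|\tilde\psi(0)|$, stop $\tilde\psi$ when the continuous process $\|\tilde\psi\|_{\alpha,[0,t]}$ reaches $r$. Let $V_1$ solve the linear equation whose free term is this stopped process divided by $r$. Apply Lemma \ref{global} to the family indexed by $(c,\psi,c',\psi',r)$. On $\{\|\tilde\psi\|_\alpha<r\}$ we have $X'-X=rV_1$, which gives \eqref{lip}.

\emph{Step 3: second differences.} Let $\psi\pm\psi'\in\mathcal B$ with $\psi'\ne0$, and put $X^\pm=X^{c,\psi\pm\psi'}$. Take $V_0=(X,X^+,X^-)$, or $V_0=0$ in the affine case, and
\[
V_1=\frac{(X^+-X,\ X^--X)}{\|\psi'\|_\alpha},\qquad V_2=\frac{X^++X^--2X}{\|\psi'\|_\alpha^2}.
\]
By Taylor's formula, $\sigma(X^+)+\sigma(X^-)-2\sigma(X)$ equals
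\[
\sigma_x(X)(X^++X^--2X)+\sum_\pm\int_0^1(1-y)\,\sigma_{xx}(X+y(X^\pm-X))[X^\pm-X,X^\pm-X]\,dy,
\]
and likewise for $\gamma$ and $b$. So Lemma \ref{global} applies, and
\begin{equation}\label{second}
\|X^++X^--2X\|\le\Lambda\|\psi'\|_\alpha^2 .
\end{equation}

\emph{Step 4: extension.} Put
\[
\operatorname{dist}_R(c,c')=\Big\|\sup_{|x|\le R}|b(\cdot,x,c)-b(\cdot,x,c')|\Big\|_{L^q(0,T)} .
\]
If $c_k\to c$ in $\mathcal U$, then $\operatorname{dist}_R(c_k,c)\to0$ for every $R$ and $\omega$, by dominated convergence. Steps 1 and 2 give $\|X^{c,\psi}\|\le\Lambda(1+\|\psi\|_\alpha)$. By \eqref{lip}, $X^{c_k,\psi_k}$ is therefore a Cauchy sequence whenever $(c_k,\psi_k)$ converges in $\mathcal U\times\mathcal B$. This defines $\cX$. The estimates pass to the limit, and \eqref{lip} shows that $\cX$ is continuous.

Given a non-anticipating pair, add it to the family in Step 2 as $(c',\psi')$. For each $\omega$, approximate its value by elements of the countable set. Then \eqref{lip} gives $X^{c',\psi'}=\cX(c',\psi')$. Uniqueness and joint measurability follow from continuity and separability.

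\emph{Step 5: the derivative.} Fix $\omega$ and $c$, and put $\Psi(\psi)=\cX(c,\psi)-\cX(c,0)$. By \eqref{second},
\[
\|2^k\Psi(2^{-k}\psi)-2^{k+1}\Psi(2^{-k-1}\psi)\|\le2^{-k-2}\Lambda\|\psi\|_\alpha^2
\]
whenever $2^{-k}\psi\in\mathcal B$. So $\cY_c\psi=\lim_k2^k\Psi(2^{-k}\psi)$ exists and satisfies \eqref{taylor}. By \eqref{lip}, $\cY_c$ is $\Lambda$-Lipschitz. By \eqref{second}, $\cY_c(\psi+\psi')+\cY_c(\psi-\psi')=2\cY_c\psi$. Since $\cY_c0=0$, the map $\cY_c$ is linear.
\fproof

\begin{definition}\label{def}
The state associated with $c=(u,w)\in\mathcal A$ is $X(\omega)=\cX(\omega;c(\cdot,\omega),0)$, where $\cX$ is constructed with $w$ in the noise coefficients.
\end{definition}

For $\mathbb F$-predictable $u$ this is the It\^o solution. If $u(t)=u(t,Z)$ with each $u(\cdot,z)$ $\mathbb F$-predictable, it is $X(t,z)|_{z=Z}$ for a measurable version of the It\^o solutions, as in \cite{D}. It is the only definition that agrees with substitution when $u$ has finitely many possible paths and that is continuous in probability in $u$.

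For deterministic $c$, the variable $\cX(c,0)(t)$ is $\cF_t$-measurable and does not change if $c$ is set equal to a fixed value after $t$. By continuity the latter holds for all $c$ at once. So the state is adapted to $\cF_t\vee\mathcal K_t$. By \eqref{bound} and (A3), $J$ is bounded uniformly over all controls and all $\mathbb K$.

\section{A sufficient-type maximum principle}

Fix $\hat c=(\hat u,\hat w)\in\mathcal A$ with state $\hat X$, and write $\cY=\cY_{\hat c}$. Define the random linear functional
\[
\cL(Y)=g_x(\hat X(T))Y(T)+\int_0^Tf_x(t,\hat X(t),\hat c(t))Y(t)dt .
\]
By Riesz's theorem there is a process $p_0$ with paths in $L^{q'}(0,T;E)$, $q'=q/(q-1)$, such that
\[
\cL(\cY K_0h)=\int_0^T\langle p_0(t),h(t)\rangle dt\qquad\text{for all }h\in L^q(0,T;E).
\]
It has a jointly measurable version by separability, and $\|p_0\|_{L^{q'}}\le C\Xi\Lambda^{A+1}$. Hence $p_0\in L^{r_1}(dt\otimes P)$ for some $r_1>1$. The first \emph{adjoint process} is
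\[
p(t)=\E[p_0(t)|\cF_t\vee\mathcal K_t].
\]
Here and below we take predictable versions of conditional expectations. If $h$ is predictable for $\cF_t\vee\mathcal K_t$ and has all moments under $dt\otimes P$, then
\begin{equation}\label{dualp}
\E[\cL(\cY K_0h)]=\E\int_0^T\langle p(t),h(t)\rangle dt .
\end{equation}

To vary $w$ in the noise, let $\eta$ be bounded and $\mathbb F$-predictable. Append to the state a coordinate $\lambda$ with zero dynamics, and evaluate $\sigma,\gamma$ at $\hat w+\lambda\eta$. Theorem \ref{flow} applies to this system. Its variable $\Lambda_\eta$ has moments that are bounded uniformly on bounded sets of $\eta$.

Let $\cX^\eta(c,\psi,\lambda)$ denote the first $d$ coordinates of its solution map, for the free term $(\psi,\lambda)$ with $\lambda$ constant. By uniqueness, for each $\lambda\in[0,1]$ this agrees with the map of Theorem \ref{flow} for the noise control $\hat w+\lambda\eta$. Its derivative at $(\psi,\lambda)=0$ has the form $\cY_c\psi+\lambda\chi_c^\eta$. We write $\chi^\eta=\chi^\eta_{\hat c}$.

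\begin{lemma}
There is a unique $\mathbb F$-predictable process $Q\in L^1(dt\otimes P)$ such that
\begin{equation}\label{dualQ}
\E[\cL(\chi^\eta)]=\E\int_0^TQ(t)\cdot\eta(t)dt
\end{equation}
for all bounded $\mathbb F$-predictable $\eta$.
\end{lemma}

\dproof For deterministic $c$, the process $\chi_c^\eta$ solves the linearized It\^o equation, forced by the noise integrands $\sigma_w\eta$ and $\gamma_w\eta$. So it is linear in $\eta$. If $\eta\to0$ boundedly in $dt\otimes P$-measure, the It\^o isometry and Gronwall's inequality give $\sup_t\E|\chi_c^\eta(t)|^2\to0$. Since $\|\chi_c^\eta\|\le\Lambda_\eta$, the same holds for all moments. Hence $\eta\mapsto\E[\cL(\chi_c^\eta)]$ is linear and continuous under bounded convergence in measure. This remains true for random $c$ with finitely many values.

By \eqref{lip} and \eqref{taylor}, for $0<\lambda\le1$,
\[
\|\chi^\eta_c-\chi^\eta_{c'}\|\le2\Lambda_\eta\lambda+C\lambda^{-1}\Lambda_\eta\operatorname{dist}_{2\Lambda_\eta}(c,c').
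\]
Choose finitely valued $c_k\to\hat c$ a.s. Split according to whether $\Lambda_\eta\le R$, and use $\operatorname{dist}_{2\Lambda_\eta}\le C\Lambda_\eta$ when $\Lambda_\eta>R$. Let $k\to\infty$, then $R\to\infty$, then $\lambda\to0$. Every moment of $\|\chi^\eta_{c_k}-\chi^\eta\|$ tends to $0$, uniformly on bounded sets of $\eta$. So the left side of \eqref{dualQ} is also linear and continuous under bounded convergence in measure. The Radon--Nikodym theorem on the predictable $\sigma$-field gives $Q$.
\fproof

Define the \emph{Hamiltonian}
\begin{equation}
\cH(t,x,u,w)=f(t,x,u,w)+\langle p(t),b(t,x,u,w)\rangle+Q(t)\cdot w .
\end{equation}
The process $Q$ plays the role of the $w$-derivative of the diffusion and jump terms in the classical Hamiltonian. It vanishes when the noise is not controlled. A hat on $\cH$ or its derivatives means evaluation at $(t,\hat X(t),\hat c(t))$. The maximum conditions are
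\begin{align}
\E[\cH(t,\hat X(t),v,\hat w(t))|\mathcal K_t]&\le\E[\hat\cH(t)|\mathcal K_t]&&dt\otimes P\text{-a.e., for every }v\in\mathbb U,\label{M1}\\
\E[\hat\cH_w(t)|\mathcal G_t]\cdot(y-\hat w(t))&\le0&&dt\otimes P\text{-a.e., for every }y\in\mathbb W.\label{M2}
\end{align}
Together they are equivalent to
\begin{equation}\label{Delta}
\Delta(c):=\E\int_0^T\big\{\cH(t,\hat X,u,\hat w)-\hat\cH+\hat\cH_w\cdot(w-\hat w)\big\}dt\le0\quad\text{for all }c=(u,w)\in\mathcal A .
\end{equation}
To obtain \eqref{Delta}, approximate $c$ by finitely valued admissible controls and use dominated convergence. For the converse, replace $\hat u$ by $v$, or $\hat w$ by $y$, on an arbitrary predictable set of the relevant filtration.

\begin{theorem}[Sufficient-type maximum principle]\label{suff}
Assume (A1)--(A3) in the affine case, and let $\mathbb K$ be arbitrary. Let $\mathbb U$ be a convex subset of a Euclidean space, and let $b,f$ be $C^1$ in $(x,u,w)$. Suppose that
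\begin{enumerate}
\item $g$ is a.s.\ concave;
\item $\cH(t,\cdot)$ is concave on $\R^d\times\mathbb U\times\mathbb W$, $dt\otimes P$-a.e.;
\item \eqref{M1} and \eqref{M2} hold.
\end{enumerate}
Then $\hat c$ solves Problem \ref{prob}.
\end{theorem}

\dproof Let $c=(u,w)\in\mathcal A$ have state $X$. Put $\tilde X=X-\hat X$, $\eta=w-\hat w$ and
\[
h=b(\cdot,X,c)-b(\cdot,\hat X,\hat c)-b_x(\cdot,\hat X,\hat c)\tilde X .
\]
We first show that
\begin{equation}\label{exact}
\tilde X=\cY K_0h+\chi^\eta .
\end{equation}
For rational $\lambda\in(0,1)$ let
\[
h_\lambda=\lambda b(\cdot,X,c)+(1-\lambda)b(\cdot,\hat X,\hat c)-b(\cdot,\hat X+\lambda\tilde X,\hat c).
\]
Then
\begin{equation}\label{convex}
\hat X+\lambda\tilde X=\cX^\eta(\hat c,K_0h_\lambda,\lambda).
\end{equation}
Indeed, replace $c$ and $\hat c$ in the drift by deterministic paths, keeping $w$ and $\hat w$ in the noise. All the processes are then $\mathbb F$-adapted. Because $\sigma$ and $\gamma$ are affine, both sides of \eqref{convex} solve the same It\^o equation. Both sides are continuous on $\mathcal U^2$, so \eqref{convex} holds a.s.\ for all pairs of paths, including the random pair $(c,\hat c)$.

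Now $|h_\lambda-\lambda h|\le C\lambda^2|\tilde X|^2$. Apply \eqref{taylor} to \eqref{convex}, divide by $\lambda$ and let $\lambda\to0$. This proves \eqref{exact}.

By the concavity of $g$, then \eqref{exact}, \eqref{dualp} and \eqref{dualQ}, and then the concavity of $\cH$,
\begin{align*}
J(c)-J(\hat c)&\le\E\int_0^T\{f(t,X,c)-f(t,\hat X,\hat c)-f_x(t,\hat X,\hat c)\tilde X\}dt+\E[\cL(\tilde X)]\\
&=\E\int_0^T\{\cH(t,X,c)-\hat\cH-\hat\cH_x\tilde X\}dt\\
&\le\E\int_0^T\{\hat\cH_u\cdot(u-\hat u)+\hat\cH_w\cdot\eta\}dt .
\end{align*}
The last term has a nonpositive integral by \eqref{M2}. The quotients
\[
\lambda^{-1}\{\cH(t,\hat X,\hat u+\lambda(u-\hat u),\hat w)-\hat\cH\}
\]
are integrable, have nonpositive integrals by \eqref{Delta}, and increase to $\hat\cH_u\cdot(u-\hat u)$ as $\lambda\downarrow0$. By monotone convergence this term is integrable too, with a nonpositive integral. Hence $J(c)\le J(\hat c)$.
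\fproof

\section{A necessary-type maximum principle}

We now drop the concavity conditions and the convexity of $\mathbb U$, and we allow both cases of (A2). We use spike variations spread over the time interval, as in the deterministic singular theory \cite{LY}. Given $c=(u,w)\in\mathcal A$, $\lambda\in(0,1)$ and $n\ge1$, put
\[
I_{\lambda,n}=\bigcup_{i=0}^{n-1}\Big[\frac{iT}n,\frac{(i+\lambda)T}n\Big).
\]
Let $u_{\lambda,n}$ equal $u$ on $I_{\lambda,n}$ and $\hat u$ elsewhere, and let $w_\lambda=\hat w+\lambda(w-\hat w)$. Then $c_{\lambda,n}=(u_{\lambda,n},w_\lambda)$ is admissible.

\begin{theorem}[Necessary-type maximum principle]\label{nec}
Assume (A1)--(A3), and let $\mathbb K$ be arbitrary. There is a constant $C$, independent of the controls and of $\mathbb K$ and $\mathbb G$, such that for all $\hat c,c\in\mathcal A$ and $\lambda\in(0,1)$,
\begin{equation}\label{expansion}
\limsup_{n\to\infty}|J(c_{\lambda,n})-J(\hat c)-\lambda\Delta(c)|\le C\lambda^2 .
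\end{equation}
Consequently the following are equivalent:
\begin{enumerate}
\item $\displaystyle\lim_{\lambda\downarrow0}\limsup_{n\to\infty}\lambda^{-1}\{J(c_{\lambda,n})-J(\hat c)\}\le0$ for every $c\in\mathcal A$;
\item the maximum conditions \eqref{M1} and \eqref{M2} hold.
\end{enumerate}
In particular, every solution of Problem \ref{prob} satisfies \eqref{M1} and \eqref{M2}.
\end{theorem}

\dproof Put $\eta=w-\hat w$ and $I=I_{\lambda,n}$, and let $X$ be the state of $c_{\lambda,n}$. We write $O(y)$ for a quantity bounded by $C\Lambda_\eta^C\,y$. First,
\begin{equation}\label{spread}
\sup_t\int_0^t(t-s)^{a-\alpha-1}\mathbf 1_I(s)ds\le C(\lambda+n^{\alpha-a}).
\end{equation}
Indeed, the last two periods of length $T/n$ contribute at most $Cn^{\alpha-a}$. On each earlier period the kernel varies by a factor of at most $2$. Take $n$ so large that $n^{\alpha-a}\le\lambda$.

Let $h=b(\cdot,X,c_{\lambda,n})-b(\cdot,X,\hat c)$. Since $X=\cX^\eta(c_{\lambda,n},0,\lambda)$, we have $\|X\|\le2\Lambda_\eta$ and $h=O(\mathbf 1_I+\lambda)$. So $\|K_0h\|_\alpha=O(\lambda)$ by \eqref{drift} and \eqref{spread}. In the bounded case $|h|\le2A$, so $(K_0h,\lambda)$ lies in the ball $\mathcal B$ of the enlarged system.

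Apply \eqref{lip} to the parameters $(c_{\lambda,n},0,\lambda)$ and $(\hat c,K_0h,\lambda)$. Its right side vanishes, so
\[
X=\cX^\eta(\hat c,K_0h,\lambda).
\]
Another application of \eqref{lip} gives $\|X-\hat X\|=O(\lambda)$. Therefore
\[
h=\hat h+O(\lambda\mathbf 1_I+\lambda^2),\qquad
\hat h:=\mathbf 1_I\{b(\cdot,\hat X,u,\hat w)-b(\cdot,\hat X,\hat c)\}+\lambda b_w(\cdot,\hat X,\hat c)\eta .
\]
By \eqref{drift} and \eqref{spread}, $\|K_0(h-\hat h)\|_\alpha=O(\lambda^2)$. Now \eqref{taylor} gives
\[
\|X-\hat X-\cY K_0\hat h-\lambda\chi^\eta\|=O(\lambda^2).
\]
By (A3) we also have
\[
f(t,X,c_{\lambda,n})-f(t,X,\hat c)=\mathbf 1_I\{f(t,\hat X,u,\hat w)-f(t,\hat X,\hat c)\}+\lambda f_w(t,\hat X,\hat c)\eta+\Xi\,O(\lambda\mathbf 1_I+\lambda^2)
\]
and
\[
\int_0^T\{f(t,X,\hat c)-f(t,\hat X,\hat c)\}dt+g(X(T))-g(\hat X(T))=\cL(X-\hat X)+\Xi\,O(\lambda^2).
\]
By H\"older's inequality, $\E[\Xi\Lambda_\eta^C]$ is bounded uniformly over the controls. Taking expectations and using \eqref{dualp} and \eqref{dualQ}, we obtain
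\[
\Big|J(c_{\lambda,n})-J(\hat c)-\int_I\E[\cH(t,\hat X,u,\hat w)-\hat\cH]dt-\lambda\,\E\int_0^T\hat\cH_w\cdot\eta\,dt\Big|\le C\lambda^2 .
\]
As $n\to\infty$, $\mathbf 1_I\to\lambda$ weakly$^*$ in $L^\infty(0,T)$. This proves \eqref{expansion}. The limit in statement 1 is therefore $\Delta(c)$, and the equivalence follows from \eqref{Delta}.
\fproof

\section{Applications}

\subsection{The case of an initial enlargement}\label{donsker}

If a control based on $\mathcal G_t\vee\sigma(Z)$ enters only the drift and the profit rate, Theorem \ref{nec} applies directly, and so does Theorem \ref{suff} under its hypotheses. Nothing is required of $Z$, which may be a whole path.

Suppose instead that the control also enters the noise, and that $Z$ has a Donsker delta functional with $\E[\delta_Z(z)|\cF_T]\in L^2(P)$. This is the setting of \cite[Problem 3.1]{D}. For each $z$, that problem has the form of Problem \ref{prob}, with $\mathbb U$ a single point and with $f,g$ multiplied by $\E[\delta_Z(z)|\cF_t]$ and $\E[\delta_Z(z)|\cF_T]$. If the unweighted data satisfy (A1)--(A3) with constant $\Xi$, Doob's inequality gives (A3) for the weighted data with $r_0=2$. For open $\mathbb W$, Theorem \ref{nec} then says that all directional derivatives of $J$ vanish at $\hat w$ exactly when $\E[\hat\cH_w(t)|\mathcal G_t]=0$. This is the conclusion of \cite[Theorem 5.1]{D}, now with singular kernels.

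\subsection{The case $a\le\frac12$}

Take $T=1$ and $\mathbb U=[-1,1]$, and consider the affine system
\begin{equation}\label{counter}
X_1(t)=\int_0^t(t-s)^{a-1}u(s)ds,\qquad X_2(t)=\int_0^tX_1(s)dB(s),\qquad J(u)=\E[X_2(1)].
\end{equation}
For a control with finitely many possible paths, the state is defined by substitution.

\begin{proposition}\label{sharp}
Let $0<a\le\frac12$ and $\mathcal K_t=\cF_1$. There are controls $u_n$, each with finitely many possible paths, such that $u_n\to0$ uniformly while $X_2^{u_n}(1)\to\infty$ in probability and $J(u_n)\to\infty$. Thus no continuous solution map exists, and the value is infinite. The same holds if $X_1$ is replaced by $u$ in the equation for $X_2$.
\end{proposition}

The last assertion is the known degeneracy of anticipating control in the noise; see \cite{DFG,AC}.

\medskip
\dproof Let $I_i=[\frac{i-1}n,\frac in)$, let $k_i$ be the path $X_1$ produced by $u=\mathbf 1_{I_i}$, and put $Z_i=\int_0^1k_i\,dB$. For $i\le n/2$,
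\[
\E[Z_i^2]\ge n^{-2}\int_{1/n}^{1/2}r^{2a-2}dr\ge n^{-2}\log(n/2).
\]
So $\Sigma_n=\sum_{i=1}^n|Z_i|$ has mean at least $\sqrt{\log n}/C$ for large $n$. It is the maximum of the Gaussian variables $\sum_i\pm Z_i$, whose variances are at most $a^{-2}$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\Sigma_n\le a^{-2}$. Take
\[
u_n=(\log n)^{-1/4}\sum_i\operatorname{sgn}(Z_i)\mathbf 1_{I_i}.
\]
Then $X_2^{u_n}(1)=(\log n)^{-1/4}\Sigma_n$, and the claim follows. For the last assertion take $k_i=\mathbf 1_{I_i}$, so that $\E[\Sigma_n]=\sqrt{2n/\pi}$ and $\operatorname{Var}\Sigma_n\le1$.
\fproof

\section{Example: An insider with a look-ahead in a rough linear model}

Let $a\in(\frac12,1]$, $H\in(0,\frac12]$, $\delta>0$ and $\mathcal K_t=\cF_{(t+\delta)\wedge T}$. In this filtration $B$ is not a semimartingale. With $\mathbb U=[-1,1]$ and a constant $\sigma_0$, consider
\begin{align}
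X(t)&=x_0+\int_0^t(t-s)^{a-1}u(s)ds+\sigma_0\int_0^t(t-s)^{H-\frac12}X(s)dB(s),\label{ex1}\\
J(u)&=\E\Big[X(T)-\frac12\int_0^Tu(t)^2dt\Big].\label{ex2}
\end{align}
For each $t$, let $R(\cdot,t)$ solve the It\^o equation
\[
R(s,t)=(s-t)^{a-1}+\sigma_0\int_t^s(s-y)^{H-\frac12}R(y,t)dB(y),\qquad t<s\le T .
\]
Since $2a-2>-1$, Picard iteration gives a jointly measurable solution with $\E[R(s,t)^2]\le C(s-t)^{2a-2}$.

For bounded deterministic $h$, the stochastic Fubini theorem shows that $s\mapsto\int_0^sR(s,t)h(t)dt$ solves \eqref{ex1} with $x_0=0$ and $u=h$. It therefore equals $\cY_cK_0h$ for deterministic $c$. By \eqref{taylor}, $\cY_cK_0h$ is a uniform limit of continuous functions of $c$, so the equality holds for all $c$ at once. Hence $p_0(t)=R(T,t)$ for every control, and
\begin{equation}\label{pex}
p(t)=(T-t)^{a-1}+\sigma_0\int_t^{(t+\delta)\wedge T}(T-y)^{H-\frac12}R(y,t)dB(y).
\end{equation}
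The Hamiltonian $\cH=p(t)u-\frac12u^2$ is strictly concave in $u$. Theorem \ref{suff} gives the optimality of its maximizer, and Theorem \ref{nec} gives uniqueness. We have proved the following.

\begin{theorem}
Problem \eqref{ex1}--\eqref{ex2} has an optimal control, unique up to $dt\otimes P$-null sets. It is
\[
\hat u(t)=\max\{-1,\min\{1,p(t)\}\},
\]
with $p$ given by \eqref{pex}.
\end{theorem}

\end{document}
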